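# The Exact Worst-Case Error of Bootstrap Empirical Likelihood Weighting under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When the test covariates are shifted, a training sample can be reweighted by empirical likelihood to match the test mean. The ATDU method of Tian, Sha, Wu, He and Cui does this on bootstrap resamples and trains on an upper quantile of the resulting losses. For $I$ training points and resamples of size $S$, their main theorem bounds the distance between this quantile and the full-sample weighted loss by a quantity of order $I\sqrt{\log S}/S^{1/4}$. We determine the worst case of this distance up to absolute constants. For the $(1-\alpha)$-quantile with $\alpha\le1/4$, $d$ covariates and a loss bounded by one, it is

$$\min\Big\{1,\ \sqrt{I\log(1/\alpha)/S}+\sqrt d\,(I/S)^2\Big\}.$$

The error therefore vanishes uniformly over training sets and feasible shifts if and only if $S\gg Id^{1/4}$. We also find the exact dependence on the effective sample size of the weights and give a finite-sample expansion of the quantile. No bound on the covariates, their condition number or the size of the shift is assumed.

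## 1 Introduction

Models are often deployed on a population that differs from the one they were trained on. Unlabelled test data reveal part of this difference, and reweighting is a simple way to use them. The resulting risk estimate is uncertain, especially when a large shift places much of the weight on a few observations.

Tian et al. address this uncertainty with the Against Test Data Uncertainty (ATDU) method. It resamples the training set, reweights each resample by empirical likelihood, and minimizes an upper quantile $Q_{1-\alpha}$ of the weighted losses. Their Theorem 4.2 compares this objective with the loss $L_*$ obtained by reweighting the whole training set. In the notation of Section 3, it states that

$$|Q_{1-\alpha}-L_*|\le q_{1-\alpha/4}\,\sigma_0\sqrt{I/S}+K_0R_l\,\frac{I\sqrt{\log S}}{S^{1/4}}. \tag{1}$$

Here $K_0$ depends on $\alpha$, the radius of the covariates, the least eigenvalue of their covariance and the size of the shift. Even for fixed $K_0$, the bound is small only when $S\gg I^4$. It leaves open how large a resample must be and which features of the data matter.

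We answer both questions. Our contributions are the following.

1. We prove a finite-sample bound for every training set and every shift for which the weights exist (Theorem 4.1). In its general form, the shift enters only through the effective sample size $m$ of the weights.

2. We expand the quantile with its exact leading constant (Corollary 4.2). For a fixed training set, the remainder is $O(\log S/S)$.

3. We prove matching lower bounds jointly in $I$, $d$, $S$, $\alpha$ and $m$ (Theorem 4.3). They show that a shift can collect many small biases on a few heavily weighted points. This effect sets the threshold $S\asymp Id^{1/4}$, which is at most $I^{5/4}$.

## 2 Related Work

### 2.1 Empirical Likelihood with Valid Constraints

Most of the theory of empirical likelihood [Owen, 2001] assumes that the sampled distribution satisfies the constraints, which here means no shift. In fixed dimension, the weighted mean is then asymptotically normal with the variance of a regression residual [Qin and Lawless, 1994]. Wang and Peng [2023] allow $d$ to grow with the sample size $n$, with $d^4/n\to0$ for bounded constraint functions. Hjort et al. [2009] and Shen and Xu [2026] study the likelihood ratio in growing dimension. Newey and Smith [2004] showed that empirical likelihood avoids the order $1/n$ bias that other moment estimators incur by estimating a weight matrix. Our Lemma A.1 uses a finite-sample form of this cancellation.

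### 2.2 Misspecification and the Bootstrap

Under a shift, the constraints are misspecified. Empirical likelihood may then lose root-$n$ consistency [Schennach, 2007], and its weights may concentrate on an extreme observation [Ghosh and Chaudhuri, 2019]. Our bounds cover such weights.

Lee [2016] proves asymptotic bootstrap refinements under misspecification, and Zhuang et al. [2025] prove bootstrap consistency in density ratio models. Both work in fixed dimension. Finite-sample results exist for the likelihood bootstrap when $d^3/n$ is small [Spokoiny and Zhilova, 2015] and for smooth Z-estimators when $n\gg d^{3/2}$ [Lin et al., 2024]. They involve smoothness and conditioning constants, which for our problem are not uniform over datasets and shifts.

### 2.3 Comparison of Guarantees

The closest earlier result is (1). We know of no earlier lower bound for this problem.

Table 1: Guarantees for $|Q_{1-\alpha}-L_*|$ at fixed $\alpha$.

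| Result | Order of the bound | Data-dependent constants | Vanishes when |
|---|---|---|---|
| Tian et al. | $R_lI\sqrt{\log S}/S^{1/4}$ | radius, covariance, shift | $S/\log^2S\gg I^4$ |
| This paper (sharp) | $R_l\{\sqrt{I/S}+\sqrt d\,(I/S)^2\}$ | none | $S\gg Id^{1/4}$ |

## 3 Method

**Settings.** We analyze the weighting step of ATDU, conditionally on the data and for a fixed model. An *instance* consists of covariates $X_1,\dots,X_I$, losses $l_i$ with $|l_i|\le R_l$, and a test mean $\tilde\mu$. The weights $w^*$ solve

$$\max\sum_{i=1}^I\log w_i\quad\text{subject to}\quad w_i>0,\quad\sum_iw_i=1,\quad\sum_iw_iX_i=\tilde\mu, \tag{2}$$

and $L_*=\sum_iw_i^*l_i$. We assume only that (2) is feasible. After redundant coordinates are removed, the $X_i$ affinely span $\mathbb R^d$, and we take $1\le d<I$.

A resample consists of independent uniform indices $Z_b(1),\dots,Z_b(S)$. Solving (2) on these $S$ draws gives weights $w^{(b)}_s$ and the loss $L_b=\sum_sw_s^{(b)}l_{Z_b(s)}$. If the resampled problem is infeasible, $L_b$ may be assigned any value in $[-R_l,R_l]$. Our results hold under every such convention. Let

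$$Q_{1-\alpha}=\inf\{x:\Pr(L_b\le x)\ge1-\alpha\},$$

and let $q_{1-\alpha}$ be the corresponding standard normal quantile.

**Summaries of an instance.** The effective sample size [Kish, 1965] is

$$m=\Big\{\sum_i(w_i^*)^2\Big\}^{-1}\in[1,I].$$

Let $\mathcal V\subset\mathbb R^I$ consist of the vectors $(w_i^*(a+\gamma^{\mathrm T}X_i))_i$ with $a\in\mathbb R$ and $\gamma\in\mathbb R^d$. Let $h\le1$ be any upper bound on the diagonal entries of the orthogonal projection onto $\mathcal V$. The choice $h=1$ is always valid.

Let $\psi$ be the component of $(w_i^*l_i)_i$ orthogonal to $\mathcal V$, and put

$$\sigma=\|\psi\|\le R_l/\sqrt m,\qquad\sigma_0^2=\sum_i(w_i^*l_i-L_*/I)^2.$$

The Lagrange conditions make $1/w_i^*$ affine in $X_i$. Hence $\mathbf 1\in\mathcal V$ and $\sigma\le\sigma_0$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write

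$$r=\sqrt{\frac{I\log(1/\alpha)}S}+\sqrt d\,\frac{I^2}{S^2}.$$

## 4 Theory

### 4.1 The Weighted Loss under an Arbitrary Shift

**Theorem 4.1.** Let $t\ge1$ and $\tau=t+\log(d/h)$, and suppose $S\ge C_0hI\tau$. With probability at least $1-e^{-t}$, the resampled problem is feasible,

$$\Big|L_b-L_*-\frac IS\sum_{s=1}^S\psi_{Z_b(s)}\Big|\le\frac{CR_l}{\sqrt m}\Big\{\sqrt{ht\tau}\,\frac IS+\sqrt{dh^3}\,\frac{I^2}{S^2}\Big\}, \tag{3}$$

and

$$|L_b-L_*|\le\frac{CR_l}{\sqrt m}\Big\{\sqrt{\frac{tI}S}+\sqrt{dh^3}\,\frac{I^2}{S^2}\Big\}. \tag{4}$$

Taking $h=1$ gives guarantees for every instance.

**Corollary 4.2.** Let $0<\alpha\le1/2$.

(i) If $S\ge CI\log(d/\alpha)$, then $|Q_{1-\alpha}-L_*|\le CR_l\,r/\sqrt m$. With $B$ independent resamples, the $\lceil(1-\alpha)B\rceil$-th smallest loss obeys the same bound with probability at least $1-e^{-\alpha B/6}$.

(ii) There is $C_\alpha$, depending only on $\alpha$, such that for $S\ge C_\alpha I\log(2d)$,

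$$\Big|Q_{1-\alpha}-L_*-q_{1-\alpha}\,\sigma\sqrt{I/S}\Big|\le\frac{C_\alpha R_l}{\sqrt m}\Big\{\frac IS\log\frac{dS}I+\sqrt d\,\frac{I^2}{S^2}\Big\}.$$

**Remark 4.1.**

1. Part (ii) improves both terms of (1). For a fixed instance, the leading constant is the one given by the delta method. The new content is the uniform remainder.

2. Theorem 4.1 covers the usual choice $S=I$ whenever $C_0h\tau\le1$. Some such condition is needed, by Theorem 4.3 below.

3. We do not use the bound on the Lagrange multiplier in Lemma B.1 of Tian et al., which fails near the boundary of the convex hull. If half the $X_i$ equal $0$ and half equal $1$, the latter have weight $2\tilde\mu/I$. The multiplier then diverges as $\tilde\mu\downarrow0$, while the stated bound is at most $2$.

### 4.2 The Exact Worst-Case Rate

Let $\mathcal R_m$ be the supremum of $|Q_{1-\alpha}-L_*|$ over instances with $I$ points, dimension at most $d$, effective sample size at least $m$, and $R_l=1$. Thus $\mathcal R_1$ places no restriction on the weights.

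**Theorem 4.3.** Let $1\le d<I$ and $0<\alpha\le1/4$.

(i) If $I$ and $S$ exceed an absolute constant, then $\mathcal R_1\asymp\min\{1,r\}$.

(ii) If $1\le m\le I/40$ and $S\ge C_1I\log(d/\alpha)$, then $\mathcal R_m\asymp\min\{1,r/\sqrt m\}$.

(iii) If $S\le\frac14I\log(d/\alpha)$, there is an instance with effective sample size $I$ whose resampled problem is infeasible with probability greater than $\alpha$.

**Remark 4.2.** Part (iii) shows that the condition on $S$ in (ii) has the right order. At fixed $\alpha$, part (i) has three regimes. The worst-case error is of constant order for $S\lesssim Id^{1/4}$. It is of order $\sqrt d\,(I/S)^2$ between $Id^{1/4}$ and $Id^{1/3}$, and of order $\sqrt{I/S}$ beyond that. In the middle regime, the quantile of the worst instance reflects a bias of the reweighting more than sampling variability.

### 4.3 Ideas of the Proofs

For the upper bound, we start with a very large resample and delete random draws until $S$ remain. At each deletion we slightly change the coefficients in the log-likelihood. Brouwer's theorem supplies a change that makes both the weights and the multiplier exact martingales. An identity between two solutions lets us undo these changes at a cost proportional to $m^{-1/2}$.

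For the lower bound, we use about $d$ small blocks, each with a bias of order $(I/S)^2$. One extra covariate transfers the sum of these biases to a small set of points. A shift in another covariate gives that set half of the total weight.

Besides the cancellation of Newey and Smith, we borrow three classical ideas. Empirical averages are reverse martingales [Doob, 1953]. Rescaling by the optimal weights is the change of numeraire from log-optimal portfolio theory [Cover and Thomas, 2006]. Orthogonality of primal and dual increments is standard for interior-point methods [Wright, 1997].

## 5 Conclusion

The worst-case error of the ATDU quantile is now known up to absolute constants. Resamples of size $S\gg Id^{1/4}$ are necessary and sufficient for it to vanish on all instances. Our results concern a fixed model and extend to a finite model class by a union bound. They describe the effect of resampling and do not bound the gap between $L_*$ and the test risk under concept shift.

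## References

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

J. L. Doob. *Stochastic Processes*. Wiley, 1953.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

S. Ghosh and S. Chaudhuri. Maximum likelihood under constraints: Degeneracies and random critical points. arXiv:1910.01396, 2019.

N. L. Hjort, I. W. McKeague, and I. Van Keilegom. Extending the scope of empirical likelihood. *Annals of Statistics*, 37:1079–1111, 2009.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11:286–295, 1983.

L. Kish. *Survey Sampling*. Wiley, 1965.

S. Lee. Asymptotic refinements of a misspecification-robust bootstrap for GEL estimators. *Journal of Econometrics*, 192:86–104, 2016.

L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

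W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72:219–255, 2004.

A. B. Owen. *Empirical Likelihood*. Chapman and Hall/CRC, 2001.

J. Qin and J. Lawless. Empirical likelihood and general estimating equations. *Annals of Statistics*, 22:300–325, 1994.

S. M. Schennach. Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics*, 35:634–672, 2007.

X. Shen and L. Xu. An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418, 2026.

V. Spokoiny and M. Zhilova. Bootstrap confidence sets under model misspecification. *Annals of Statistics*, 43:2653–2675, 2015.

P. Tian, H. Sha, J. Wu, Y. He, and P. Cui. Towards better generalization on test data with distributional uncertainty. Preprint.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

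S. Wang and H. Peng. Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768, 2023.

S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, 1997.

W. Zhuang, W. Yang, and J. Chen. Bootstrap consistency for empirical likelihood in density ratio models. arXiv:2510.20541, 2025.

# Supplementary Material

Section A proves the upper bounds and Section B the lower bounds. Besides textbook facts, we use two inequalities.

**Freedman's inequality** [Freedman, 1975]. Suppose a martingale has increments bounded by $R$ in absolute value, and its conditional variances sum to at most $v$. Then it ever moves by $x$ or more from its starting value with probability at most $2\exp\{-x^2/(2v+2Rx/3)\}$.

**The matrix Bernstein bound** [Tropp, 2015, Section 6.6]. Let $Y_j$ be independent centered symmetric $p\times p$ matrices with $\|Y_j\|\le R$ and $\|\sum_j\mathbb EY_j^2\|\le v$. For $|s|<3/R$,

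$$\mathbb E\operatorname{tr}\exp\Big(s\sum_jY_j\Big)\le p\exp\Big\{\frac{s^2v}{2(1-|s|R/3)}\Big\}.$$

## A Proof of the Upper Bounds

### A.1 Normalization

We may take $R_l=1$. Let $\mathcal U=\{(w_i^*\gamma^{\mathrm T}(X_i-\tilde\mu))_i:\gamma\in\mathbb R^d\}$. By (2), $\mathcal V=\mathbb R\mathbf 1\oplus\mathcal U$ is an orthogonal decomposition. An invertible linear map sends the vectors $w_i^*(X_i-\tilde\mu)$ to vectors $u_i$ with

$$\sum_iu_i=0,\qquad h\sum_iu_iu_i^{\mathrm T}=\mathrm{Id},\qquad\|u_i\|\le1. \tag{5}$$

The last inequality holds because $h\|u_i\|^2$ is a diagonal entry of the projection onto $\mathcal U$.

Set

$$\varepsilon_n=hI/n,\qquad\varepsilon=\varepsilon_S,\qquad\omega=(mh)^{-1/2},\qquad f_i=w_i^*/(\omega h).$$

Since $w^*\in\mathcal V$, we have $(w_i^*)^2\le h/m$. Therefore $0<f_i\le1$, $h\sum_if_i^2=1$, and

$$f_i=f_0+\gamma_0^{\mathrm T}u_i\quad\text{with}\quad hIf_0^2+\|\gamma_0\|^2=1. \tag{6}$$

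Let $g_i=f_il_i-\gamma^{\mathrm T}u_i$ be the component of $(f_il_i)_i$ orthogonal to $\mathcal U$. Then $\|\gamma\|^2+h\sum_ig_i^2\le1$, so

$$|g_i|\le2,\qquad h\sum_ig_i^2\le1,\qquad\sum_ig_iu_i=0,\qquad\psi_i=\omega hg_i-L_*/I. \tag{7}$$

In the rest of Section A, $i$ indexes training points and $j,k$ index draws. For example, $u_j$ stands for $u_{Z_b(j)}$.

A *state* on a finite set $A$ of draws is a pair $(\vartheta,z)\in\mathbb R^d\times(0,\infty)^A$ such that

$$y_j:=1+\vartheta^{\mathrm T}u_j>0\quad(j\in A),\qquad\sum_{j\in A}z_ju_j=0.$$

Its *masses* are $a_j=y_jz_j$. Every state satisfies

$$\sum_{j\in A}z_j(1+v^{\mathrm T}u_j)=\sum_{j\in A}a_j\qquad\text{for all }v\in\mathbb R^d. \tag{8}$$

Suppose the $S$ draws carry a state $(\hat\vartheta,\hat z)$ with all masses equal to one. The weights $(I/S)w_j^*\hat z_j$ sum to one by (8), because $Iw^*\in\mathbf 1+\mathcal U$. They match $\tilde\mu$, and their reciprocals are affine in $X_j$. By strict concavity they are the weights $w_j^{(b)}$. Hence $L_b=\omega\varepsilon\sum_jg_j\hat z_j$, and

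$$L_b-L_*-\frac IS\sum_j\psi_j=\omega\varepsilon\sum_jg_j(\hat z_j-1). \tag{9}$$

### A.2 Two Deterministic Lemmas

**Lemma A.1.** There are absolute constants $K$ and $0<\delta_0\le1/K$ with the following property. Let $|A|=n\ge2$, $1/n\le\delta\le\delta_0$ and $\delta\sum_{j\in A}u_ju_j^{\mathrm T}\succeq\frac12\mathrm{Id}$. Let $(\vartheta,z)$ be a state on $A$ with $|y_j-1|\le1/2$ and $|a_j-1|\le\delta$.

Then there are numbers $|\pi_j|\le K\|u_j\|\delta^2/n$ and, for each $k\in A$, a state $(\vartheta^k,z^k)$ on $A\setminus\{k\}$ with masses $a_j+\pi_j$. With the convention $z_k^k=0$, they satisfy:

(a) $\sum_k\vartheta^k=n\vartheta$ and $\sum_kz^k=(n-1)z$;

(b) $\|\vartheta^k-\vartheta\|\le C\delta$, and $\sum_k\{v^{\mathrm T}(\vartheta^k-\vartheta)\}^2\le C\delta\|v\|^2$ for all $v$;

(c) for a matrix $E$ with $\|E\|\le C\delta$,

$$z_j^k-z_j=-z_j1_{j=k}-(z_j/y_j)\,u_j^{\mathrm T}(\vartheta^k-\vartheta)+E_{kj}.$$

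*Proof.* We first construct the states for every $\pi$ in the stated box, and then choose $\pi$. Since $K\delta\le1$, we have $|\pi_j|\le\delta/n\le\delta^2$. Steps 1–3 use only this bound, so their constants do not depend on $K$.

*Step 1: construction.* Put

$$H=\sum_j(z_j/y_j)u_ju_j^{\mathrm T}\succeq(9\delta)^{-1}\mathrm{Id},\qquad x_j=H^{-1/2}u_j/y_j.$$

Then

$$\|x_j\|\le6\sqrt\delta\,\|u_j\|,\qquad\sum_ja_jx_j=0,\qquad\sum_ja_jx_jx_j^{\mathrm T}=\mathrm{Id}. \tag{10}$$

In particular, the matrix with rows $x_j^{\mathrm T}$ has norm at most $\sqrt2$.

Consider $\sum_{j\ne k}(a_j+\pi_j)\log(1+\beta^{\mathrm T}x_j)$ on the ball $\|\beta\|\le1/(12\sqrt\delta)$. There $|\beta^{\mathrm T}x_j|\le1/2$, so the Hessian is at most $-\frac49(1-C\delta)\mathrm{Id}\preceq-\frac13\mathrm{Id}$. The gradient at zero is $-a_kx_k+\sum_{j\ne k}\pi_jx_j$, of norm at most $C\sqrt\delta$. Hence the unique maximizer $\beta_k$ satisfies $\|\beta_k\|\le C\sqrt\delta$. It is interior for small $\delta_0$ and depends continuously on $\pi$.

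Define $r_{kj}=\beta_k^{\mathrm T}x_j$ and

$$\vartheta^k=\vartheta+H^{-1/2}\beta_k,\qquad y_j^k=y_j(1+r_{kj}),\qquad z_j^k=\frac{a_j+\pi_j}{y_j^k}\,1_{j\ne k}.$$

Stationarity of $\beta_k$ says that $\sum_jz_j^ku_j=0$. So this is a state with the required masses. Also $|r_{kj}|\le C\delta\|u_j\|$ and $\sum_jr_{kj}^2\le C\delta$.

*Step 2: norm bounds.* Define $E$ by the identity in (c). Explicitly,

$$E_{kk}=z_kr_{kk},\qquad E_{kj}=\frac{z_jr_{kj}^2+\pi_j/y_j}{1+r_{kj}}\quad(j\ne k).$$

Multiplying that identity by $y_jx_j$, summing over $j$ and using (10) gives

$$\beta_k=-a_kx_k+\rho_k,\qquad\rho_k:=\sum_jE_{kj}y_jx_j. \tag{11}$$

Let $\mathsf B$ be the matrix with rows $\beta_k^{\mathrm T}$. The absolute row sums of $E$ are at most $C\delta$. Its absolute column sums are at most $C\delta(1+\|\mathsf B\|^2)$, since $\sum_kr_{kj}^2=\|\mathsf Bx_j\|^2$. Schur's test gives $\|E\|\le C\delta(1+\|\mathsf B\|)$, while (11) gives $\|\mathsf B\|\le C+C\|E\|$.

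For small $\delta_0$ it follows that $\|\mathsf B\|\le C$ and $\|E\|\le C\delta$. This proves (b) and (c). It also bounds the absolute column sums of $E$ by $C\delta$.

The off-diagonal entries of a row of $E$ are $O(\delta^2)$ and have absolute sum $O(\delta)$. Their Euclidean norm is therefore $O(\delta^{3/2})$. The diagonal entry contributes $O(\delta^{3/2})$ to $\rho_k$ by (10). Thus

$$\|\rho_k\|\le C\delta^{3/2},\qquad\sum_k(\rho_k^{\mathrm T}v)^2\le C\delta^2\|v\|^2. \tag{12}$$

*Step 3: cancellation.* Let $G_j(\pi)=\sum_k(z_j^k-z_j)(y_j^k-y_j)$. By (c),

$$G_j=-a_j\Big(r_{jj}+\sum_kr_{kj}^2\Big)+y_j\sum_kE_{kj}r_{kj}.$$

The last sum is $O(\delta^2\|u_j\|)$. By (10)–(12) and $|a_k-1|\le\delta$,

$$r_{jj}=-\|x_j\|^2+O(\delta^2\|u_j\|)$$

and

$$\sum_kr_{kj}^2=\sum_ka_k^2(x_k^{\mathrm T}x_j)^2+O(\delta\|x_j\|^2)=\|x_j\|^2+O(\delta^2\|u_j\|).$$

Hence $|G_j|\le C'\delta^2\|u_j\|$ for an absolute constant $C'$.

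*Step 4: choice of $\pi$.* Take $K=2C'$. The continuous map $\pi\mapsto G(\pi)/(n-1)$ sends the box into itself. By Brouwer's theorem it has a fixed point, which we take as $\pi$.

Put $\zeta=\sum_kz^k-(n-1)z$ and $\xi=\sum_k(\vartheta^k-\vartheta)$. Expanding the left side of

$$\sum_k(y_j^kz_j^k-y_jz_j)=(n-1)\pi_j-a_j$$

gives $y_j\zeta_j+z_ju_j^{\mathrm T}\xi=(n-1)\pi_j-G_j=0$. Multiply by $u_j/y_j$ and sum over $j$. Since $\sum_j\zeta_ju_j=0$, we obtain $H\xi=0$. So $\xi=0$, and then $\zeta=0$. This is (a). □

**Lemma A.2.** Let $(\vartheta,z)$ be a state on $A$ with $y_j\ge1/2$ and $a_j\le2$, and suppose the $u_j$, $j\in A$, span $\mathbb R^d$. Then $A$ carries a state $(\hat\vartheta,\hat z)$ with unit masses, and

$$\|(z-\hat z)_+\|\le5\|a-\mathbf 1\|.$$

*Proof.* If $v^{\mathrm T}u_j\ge0$ for all $j$, then $\sum_jz_ju_j=0$ forces $v=0$. So the polyhedron $\{v:1+v^{\mathrm T}u_j\ge0\text{ for all }j\}$ is bounded. The function $\sum_j\log(1+v^{\mathrm T}u_j)$ has an interior maximizer $\hat\vartheta$ there, which gives the required state.

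Put $s_j=y_j\hat z_j$. Applying (8) to both states gives $\sum_js_j=|A|$ and $\sum_ja_j/s_j=\sum_ja_j$. Therefore

$$\sum_j\frac{(s_j-\sqrt{a_j})^2}{s_j}=\sum_j(1-\sqrt{a_j})^2\le\|a-\mathbf 1\|^2.$$

Where $\hat z_j<z_j$, we have $s_j<a_j\le2$. Since $|a_j-\sqrt{a_j}|\le|a_j-1|$, it follows that $\|(a-s)_+\|\le(1+\sqrt2)\|a-\mathbf 1\|$. Finally, $z_j-\hat z_j=(a_j-s_j)/y_j$. □

### A.3 Proof of Theorem 4.1

Let $\eta=C_*\sqrt{\varepsilon\tau}$ for a large absolute constant $C_*$. We then take $C_0$ large enough that $\varepsilon\le\eta\le1/2$ and $\varepsilon\le\delta_0$.

Take a set $A_N$ of $N>S$ independent draws. For $n=N,\dots,S+1$, obtain $A_{n-1}$ by deleting a uniformly chosen element of $A_n$. The draws in $A_S$ have the law of a resample. Below, martingales run in decreasing $n$, and the filtration records all $N$ draws and the deletions made so far.

*Step 1: second moments.* Put $\bar u_i=(u_i,g_i)$, so that $\|\bar u_i\|^2\le5$. The matrices $\Gamma_n=\varepsilon_n\sum_{j\in A_n}\bar u_j\bar u_j^{\mathrm T}$ form a martingale with mean $\Gamma=\operatorname{diag}(\mathrm{Id},h\sum_ig_i^2)$. By convexity, $\operatorname{tr}\exp\{s(\Gamma_n-\Gamma)\}$ is a submartingale. Doob's maximal inequality and the matrix Bernstein bound, with $R=v=5\varepsilon$ and $s=\pm\eta/(10\varepsilon)$, give

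$$\Pr\Big(\max_n\|\Gamma_n-\Gamma\|>\eta\Big)\le2(d+1)e^{-\eta^2/(15\varepsilon)}\le e^{-t}/5. \tag{13}$$

*Step 2: the process of states.* For a state $(\vartheta_n,z)$ on $A_n$, write

$$M_n=\varepsilon_n\sum_{j\in A_n}g_j(z_j-1).$$

As $N\to\infty$, the empirical frequencies in $A_N$ tend to $1/I$. By (5) and the implicit function theorem, with probability tending to one $A_N$ carries a unit-mass state, and $\vartheta_N\to0$ and $M_N\to0$ in probability. Fix $N$ so that, with probability at least $1-e^{-t}/5$, this state exists with $\|\vartheta_N\|\le\eta/2$ and $|M_N|\le\varepsilon$. On the complementary event, set $\vartheta_n$ and $M_n$ to zero throughout.

Call time $n$ *good* if $\|\Gamma_n-\Gamma\|\le\eta$ and $\max_i|\vartheta_n^{\mathrm T}u_i|\le\eta$. At a good time $n>S$, apply Lemma A.1 with $\delta=\varepsilon_n$, choosing $\pi$ before the next deletion. If draw $k$ is deleted, pass to $(\vartheta^k,z^k)$. At the first time that is not good, freeze $\vartheta_n$ and $M_n$.

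The lemma applies at every good time. Indeed, $hI\ge d\ge1$ by (5), so $\varepsilon_n\ge1/n$. By induction, the masses at time $n$ satisfy

$$|a_j-1|\le K\|u_j\|\sum_{n'>n}\frac{\varepsilon_{n'}^2}{n'}\le K\|u_j\|\varepsilon_n^2\le\varepsilon_n. \tag{14}$$

*Step 3: the multiplier.* By (a) and (b), each $u_i^{\mathrm T}\vartheta_n$ is a martingale with increments at most $C\varepsilon\|u_i\|$. Its conditional variances sum to at most

$$C\|u_i\|^2\sum_{n>S}\varepsilon_n/n\le C\varepsilon\|u_i\|^2.$$

For $x\ge2$ and $0<s\le1$, we have $e^{-x/s}\le s^2e^{-x}$. Freedman's inequality and $\sum_i\|u_i\|^2=d/h$ therefore give

$$\Pr\Big(\max_{i,n}|u_i^{\mathrm T}(\vartheta_n-\vartheta_N)|>\frac\eta2\Big)\le\sum_{i:u_i\ne0}2e^{-cC_*^2\tau/\|u_i\|}\le\frac{2d}he^{-cC_*^2\tau}\le\frac{e^{-t}}5.$$

Together with (13), this shows that the process starts and all times are good with probability at least $1-3e^{-t}/5$.

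*Step 4: the loss.* At a good time $n>S$, put $\delta=\varepsilon_n$ and

$$\Delta_k=g_k+\sum_{j\in A_n}g_j(z_j^k-z_j).$$

By (a), the average of the $\Delta_k$ is $\bar\Delta=-n^{-1}\sum_jg_j(z_j-1)$. Deleting $k$ therefore gives $M_{n-1}-M_n=\varepsilon_{n-1}(\Delta_k-\bar\Delta)$, so $M_n$ is a martingale. By (c),

$$\Delta_k=g_k(1-z_k)-\chi^{\mathrm T}(\vartheta^k-\vartheta)+(Eg)_k,\qquad\chi=\sum_jg_j(z_j/y_j)u_j.$$

At a good time,

$$\sum_jg_j^2\le\frac2\delta,\qquad\Big\|\sum_ju_ju_j^{\mathrm T}\Big\|\le\frac2\delta,\qquad\Big\|\sum_jg_ju_j\Big\|\le\frac\eta\delta.$$

Also $y_j$ and $z_j$ are $1+O(\eta)$, so $\|\chi\|\le C\eta/\delta$. Using (b), (c) and $\sqrt\delta\le\eta$, we obtain

$$|\Delta_k|\le C\eta,\qquad\sum_k\Delta_k^2\le C\eta^2/\delta.$$

Thus $M_n$ has increments at most $C\eta\varepsilon$, and its conditional variances sum to at most $C\eta^2\varepsilon$. Since $\varepsilon t\le1$, Freedman's inequality shows that, outside a further event of probability $e^{-t}/5$,

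$$|M_S|\le\varepsilon+C\eta\sqrt{\varepsilon t}\le C\varepsilon\sqrt{t\tau}. \tag{15}$$

*Step 5: restoring unit masses.* Suppose all times are good, and let $(\vartheta,z)$ be the final state. Lemma A.2 gives a unit-mass state $(\hat\vartheta,\hat z)$ on $A_S$, so the resampled problem is feasible. By (6) and the second-moment bound, $\sum_jf_j^2\le4/\varepsilon$. By (6) and (8),

$$\Big|\sum_jf_j(z_j-\hat z_j)\Big|=\Big|f_0\sum_j(a_j-1)\Big|\le\varepsilon^{-1/2}\|a-\mathbf 1\|.$$

Now use $|x|=2x_+-x$, Lemma A.2, (14) and $\sum_j\|u_j\|^2\le2d/\varepsilon$. They give

$$\varepsilon\sum_jf_j|z_j-\hat z_j|\le21\sqrt\varepsilon\,\|a-\mathbf 1\|\le C\sqrt d\,\varepsilon^2.$$

Since $\sum_jg_j(\hat z_j-z_j)=\sum_jf_jl_j(\hat z_j-z_j)$, this and (15) bound the absolute value of (9) by $C\omega(\varepsilon\sqrt{t\tau}+\sqrt d\,\varepsilon^2)$. That is (3).

Finally, the variables $(I/S)\psi_j$ are independent and centered. They are bounded by $4\omega\varepsilon$, and their variances sum to $\sigma^2I/S\le\omega^2\varepsilon$. Outside an event of probability $e^{-t}/5$, their sum is at most $C\omega\sqrt{\varepsilon t}$ in absolute value. As $\varepsilon\tau\le1$, (4) follows. The five exceptional events have total probability at most $e^{-t}$. □

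### A.4 Proof of Corollary 4.2

(i) Apply (4) with $h=1$ and $t=\log(2/\alpha)$. The resulting interval around $L_*$ has probability at least $1-\alpha/2$, so it contains $Q_{1-\alpha}$. It contains the stated order statistic whenever fewer than $\alpha B$ losses fall outside it. By Chernoff's bound, this fails with probability at most $e^{-\alpha B/6}$.

(ii) Apply (3) with $h=1$ and $t=\log(S/I)$, and call its right side $D$. If $\sigma=0$, the claim is immediate. Otherwise $\sum_i|\psi_i|^3\le\sigma^3$, and the Berry–Esseen theorem places the linear term within Kolmogorov distance $C\sqrt{I/S}$ of $\mathcal N(0,\sigma^2I/S)$. So $Q_{1-\alpha}-L_*$ lies between the two numbers

$$\sigma\sqrt{I/S}\;q_{1-\alpha\pm C\sqrt{I/S}}\pm D.$$

The normal quantile function is Lipschitz near $1-\alpha$, and $\sigma\le R_l/\sqrt m$. The claim follows. □

## B Proof of the Lower Bounds

In this section $\varepsilon=I/S$, and $k$ is an integer with $1\le k\le I/20$. Fix disjoint sets $P_+$ and $P_-$ of $k$ training points each. The loss is $\pm1$ on $P_\pm$ and $0$ elsewhere.

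### B.1 The Sampling Term

**Lemma B.1.** Let $\alpha\le1/4$, $t=\log(1/\alpha)$ and $k/\varepsilon\ge C_2t$. There is a one-dimensional instance with effective sample size at least $k$ and $Q_{1-\alpha}-L_*\ge c\sqrt{t\varepsilon/k}$.

*Proof.* Let $X$ be the indicator of $P_+\cup P_-$, and let $\tilde\mu=1/2$. The weights are $1/(4k)$ on this set and $1/\{2(I-2k)\}$ elsewhere. So $\sum_i(w_i^*)^2\le1/k$ and $L_*=0$.

Let $N$ count the draws in $P_+\cup P_-$. By Chebyshev's inequality, $k/\varepsilon\le N\le3k/\varepsilon<S$ with probability at least $0.9$. Given such an $N$, the problem is feasible and $2NL_b$ is a sum of $N$ independent uniform signs.

Split the signs into $\lfloor t\rfloor$ groups, each of size at least $N/(2t)\ge C_2/2$. For large $C_2$, the central limit theorem shows that each group sum exceeds $0.1$ times the square root of its size with probability at least $0.45$. Thus $L_b\ge c\sqrt{t\varepsilon/k}$ with probability at least $0.9\cdot0.45^{\lfloor t\rfloor}>e^{-t}=\alpha$. □

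### B.2 The Bias Term

**Lemma B.2.** Let $n\le I/10$ be an integer with $C_3\varepsilon^{-3}\le n\le k\varepsilon^{-4}$ and $\varepsilon(1+\log n)\le c_0$. There is an instance of dimension $n+2$ and effective sample size at least $k$ such that

$$\Pr\big(L_b-L_*\ge c\sqrt{n/k}\;\varepsilon^2\big)>1/2.$$

*Proof.* Outside $P_+\cup P_-$, form $n$ blocks of four points labelled $\xi\in\{1,-1,2,-2\}$. Put $\phi_{\pm1}=1$ and $\phi_{\pm2}=-1$. Let $\kappa=\zeta I/\sqrt{nk}$, where $\zeta\in(0,1]$ is an absolute constant chosen at the end. With $\mathbf e_j$ the standard basis of $\mathbb R^n$, define

$$X=\begin{cases}(\xi\mathbf e_j,\,0,\,-\kappa\phi_\xi)&\text{at point }\xi\text{ of block }j,\\(0,\,1,\,\pm1)&\text{on }P_\pm,\\(0,\,0,\,0)&\text{at the remaining points},\end{cases}\qquad\tilde\mu=(0,\tfrac12,0).$$

These covariates affinely span $\mathbb R^{n+2}$. The weights of Lemma B.1 satisfy the added constraints, so they remain optimal and $L_*=0$.

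Let $p_i$ be $\varepsilon$ times the number of draws of point $i$, and put $p_\pm=\sum_{i\in P_\pm}p_i$.

*Step 1: one block.* For $p\in\mathbb R^4$ near $\mathbf 1$ and $s$ near $0$, the implicit function theorem gives a smooth $\lambda(p,s)$ with $\lambda(\mathbf 1,0)=0$ such that

$$v_\xi:=\frac{p_\xi}{1+\lambda\xi+s\phi_\xi}>0,\qquad\sum_\xi\xi v_\xi=0. \tag{16}$$

Put $T(p,s)=\sum_\xi\phi_\xi v_\xi$. Let $\bar T$ be a smooth compactly supported function equal to $T(\cdot,0)$ on a fixed small cube $\mathcal C$ around $\mathbf 1$. We claim that the random vector $p$ of a block satisfies

$$\mathbb E\bar T(p)=0.096\,\varepsilon^2+O(\varepsilon^{5/2}). \tag{17}$$

For $\xi=1,2$, write $a_\xi=p_\xi+p_{-\xi}$ and $D_\xi=p_\xi-p_{-\xi}$. At $s=0$, put $F=v_1-v_{-1}=-2(v_2-v_{-2})$. Then (16) gives

$$T=a_1-a_2-2\lambda F,\qquad D_1=a_1\lambda+F-\lambda^2F,\qquad2D_2=4a_2\lambda-F+4\lambda^2F.$$

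Let $a=a_1+4a_2$, $\lambda_0=(D_1+2D_2)/a$ and $F_0=(4a_2D_1-2a_1D_2)/a$. The last two equations become

$$\lambda=\lambda_0-\frac3a\lambda^2F,\qquad F=F_0+\Big(1+\frac{3a_1}a\Big)\lambda^2F.$$

The linear parts of $\lambda$ and $F$ at $p=\mathbf 1$ are $\bar\lambda=(D_1+2D_2)/10$ and $\bar F=(4D_1-2D_2)/5$. Hence

$$\bar T=a_1-a_2-2\lambda_0F_0+\tfrac35\bar\lambda^2\bar F^2-\tfrac{16}5\bar\lambda^3\bar F+O(\|p-\mathbf 1\|^5).$$

This estimate extends to all $p\ge0$, with $\lambda_0=F_0=0$ when $a=0$. Indeed, $|\lambda_0|\le1$ and $|F_0|\le|D_1|+2|D_2|$, so outside $\mathcal C$ every term is $O(\|p-\mathbf 1\|^5)$.

We now take expectations. First, $\mathbb E(a_1-a_2)=0$. Given $(a_1,a_2)$, the variables $D_1,D_2$ are independent and centered, with variances $\varepsilon a_1$ and $\varepsilon a_2$. So $\mathbb E\lambda_0F_0=0$.

The pair $(\bar\lambda,\bar F)$ is a sum of $S$ independent centered vectors. Its coordinates are uncorrelated, with variances $\varepsilon/10$ and $8\varepsilon/5$. Its fourth cumulants are $O(S\varepsilon^4/I)=O(\varepsilon^3)$. Thus

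$$\mathbb E\bar\lambda^2\bar F^2=0.16\,\varepsilon^2+O(\varepsilon^3),\qquad\mathbb E\bar\lambda^3\bar F=O(\varepsilon^3).$$

Rosenthal's inequality gives $\mathbb E\|p-\mathbf 1\|^5=O(\varepsilon^{5/2})$, and (17) follows.

*Step 2: all blocks.* Let $p^{(j)}$ be the vector of block $j$. Replacing one draw changes $\sum_j\bar T(p^{(j)})$ by at most $C\varepsilon$. There is no change unless the old or the new draw lies in a block, which has probability at most $8n/I$. By the Efron–Stein inequality, the sum has variance at most $Cn\varepsilon$.

For large $C_3$ and small $c_0$, the following therefore hold together with probability greater than $1/2$:

$$p^{(j)}\in\mathcal C\ \text{ for all }j,\qquad|p_\pm-k|\le10\sqrt{k\varepsilon},\qquad0.07\le\frac1{n\varepsilon^2}\sum_j\bar T(p^{(j)})\le0.13.$$

The first fails with probability at most $8ne^{-c/\varepsilon}$, by Chernoff's bound. The other two fail with probabilities at most $0.02$ and $C/(n\varepsilon^3)$, by Chebyshev's inequality. We work on this event.

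*Step 3: a feasible comparison point.* Take $s=c_1\varepsilon^2$ with a small absolute $c_1$. Since $T$ is Lipschitz in $s$,

$$\Sigma:=\sum_jT(p^{(j)},s)\in[0.05\,n\varepsilon^2,\ 0.15\,n\varepsilon^2].$$

Define $v_i$ on the blocks by (16), and set $v_i=p_i$ at the points with $X_i=0$. Their total is

$$V=I-p_+-p_--s\Sigma\in[I/2,I].$$

Put $x_0=\kappa\Sigma/(2V)$. Then

$$0.025\,\zeta\sqrt{n/k}\;\varepsilon^2\le x_0\le0.15\,\zeta\sqrt{n/k}\;\varepsilon^2\le0.15.$$

Define

$$W_i^0=\frac{v_i}{2V}\ \text{ off }P_+\cup P_-,\qquad W_i^0=\frac{(1\pm2x_0)p_i}{4p_\pm}\ \text{ on }P_\pm.$$

These weights satisfy all the constraints and are positive exactly at the drawn points. So the resampled problem is feasible.

*Step 4: comparison with the optimum.* Let $W_i$ be the total optimal weight of the copies of point $i$. Copies receive equal weights, so $W$ maximizes $\sum_{p_i>0}p_i\log W_i$ among feasible weights on the drawn points. The constraints give

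$$\sum_{P_\pm}W_i=\frac{1\pm2L_b}4,\qquad\kappa\sum_{\text{blocks}}\phi_iW_i=L_b.$$

The same identities hold for $W^0$, with $x_0$ in place of $L_b$. Also $p_i/W_i^0$ equals $2V(1+\lambda_j\xi+s\phi_\xi)$ on block $j$, where $\lambda_j=\lambda(p^{(j)},s)$, and equals $2V$ at drawn points with $X_i=0$. Hence

$$0\le\sum_{p_i>0}p_i\log\frac{W_i}{W_i^0}\le\sum_{p_i>0}\frac{p_i}{W_i^0}(W_i-W_i^0)=J\,(L_b-x_0),$$

where

$$J=\frac{2Vs}\kappa+\frac{2p_+}{1+2x_0}-\frac{2p_-}{1-2x_0}.$$

The first term of $J$ is at least $(c_1/\zeta)\sqrt{nk}\,\varepsilon^2$. Since $n\varepsilon^3\ge1$, the other two together are at least

$$-C(kx_0+\sqrt{k\varepsilon})\ge-C'\sqrt{nk}\,\varepsilon^2,$$

with $C'$ independent of $\zeta$. Choosing $\zeta<c_1/C'$ makes $J>0$, and therefore $L_b\ge x_0$. □

### B.3 Proof of Theorem 4.3

*Part (ii).* The upper bound follows from Corollary 4.2(i) and $|Q_{1-\alpha}-L_*|\le2$.

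For the lower bound, take $k=\lceil m\rceil\le I/20$. Lemma B.1 gives $\mathcal R_m\ge c\sqrt{\varepsilon\log(1/\alpha)/m}$. Now let $n=\lfloor\min\{d/10,k\varepsilon^{-4}\}\rfloor$. If $n\ge C_3\varepsilon^{-3}$, then $n+2\le d$, and Lemma B.2 applies for large $C_1$. It gives

$$\mathcal R_m\ge c\min\{1,\sqrt{d/m}\;\varepsilon^2\}.$$

If $n<C_3\varepsilon^{-3}$, then $d\le C\varepsilon^{-3}$ because $\varepsilon$ is small. In that case $\sqrt d\,\varepsilon^2\le C\sqrt\varepsilon$, and the first bound suffices.

*Part (i).* If $S\ge C_1I\log(d/\alpha)$, use part (ii). Otherwise $\varepsilon\log(d/\alpha)>1/C_1$, and $\log d\le4d^{1/4}$ implies $r\ge c$. It remains to show that $\mathcal R_1\ge c$ in this case. Both lemmas bound $Q_{1-\alpha}-L_*$ from below, so their conclusions persist when $\alpha$ is decreased.

Suppose first that $\varepsilon\le\varepsilon_*$, a small absolute constant. Put

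$$d'=\min\{d,\lceil\varepsilon^{-4}\rceil\},\qquad\alpha'=\max\{\alpha,e^{-1/(2C_1\varepsilon)}\}.$$

Then $\alpha'\le1/4$ and $S\ge C_1I\log(d'/\alpha')$. In particular $(d',\alpha')\ne(d,\alpha)$, so the value of $r$ at $(d',\alpha')$ is at least $c$. The lower bound of part (ii) at $(d',\alpha')$ proves the claim.

If $\varepsilon>\varepsilon_*$, apply Lemma B.1 at level $1/4$ with $k=\lceil2C_2\varepsilon\rceil$. This is at most $I/20$ when $I$ and $S$ are large enough. The lemma gives $\mathcal R_1\ge c\sqrt{\varepsilon/k}$, which is bounded below by an absolute constant.

*Part (iii).* Take the covariates $\mathbf e_1,\dots,\mathbf e_d$ and $I-d$ copies of $0$, and let $\tilde\mu$ be their mean. Then $w^*$ is uniform, and a resample is feasible only if it contains every $\mathbf e_j$. Each of these is missed with probability

$$(1-1/I)^S\ge4^{-S/I}\ge\sqrt{\alpha/d}.$$

Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983]. So the probability that all $d$ points are drawn is at most the product of their individual probabilities. This product is at most $e^{-\sqrt{d\alpha}}\le e^{-2\alpha}<1-\alpha$. □
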